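\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{them}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\pf}{\noindent{\it Proof}\ \ }
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{On Linear Convergence for Convex Constraint Systems and Monotone Inclusions by the Abadie Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear convergence of projection and forward--backward methods is usually derived from metric subregularity. We show that the exact requirement is a strictly weaker primal condition: the Abadie condition, which asks that the contingent cone of the solution set equal the kernel of the graphical derivative. For semialgebraic convex constraint systems and monotone inclusions, it holds at a solution if and only if, in every Euclidean metric, all iterative sequences with that limit converge linearly. Sufficiency needs no semialgebraicity and covers systems with no H\"older error bound. In Hilbert spaces, the strong basic constraint qualification at the limit alone gives linear convergence of projection methods if the solution set has a relative interior point. Without such a point, it can hold at every solution while linear convergence fails.
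\end{abstract}

\section{Introduction}

A convex constraint system is a generalized equation with a side constraint,
\begin{equation}\label{sys}
\bar y\in F(x),\qquad x\in A,
\end{equation}
where the graph of $F:X\rightrightarrows Y$ and the set $A$ are closed and convex. Let $S$ be its solution set. The system is metrically subregular at $\bar x\in S$ if, for some $\tau>0$,
\begin{equation}\label{subreg}
d(x,S)\le\tau\big(d(\bar y,F(x))+d(x,A)\big)\quad\text{for all $x$ near $\bar x$.}
\end{equation}
In 2007, Zheng and Ng \cite{ZN} characterized \eqref{subreg} by the strong basic constraint qualification (strong BCQ). Huang and Wei \cite{HW} gave the primal form of that qualification,
\begin{equation}\label{tang}
d(h,T(S,x))\le\tau\big(d(0,DF(x,\bar y)(h))+d(h,T(A,x))\big)\quad\forall h\in X,
\end{equation}
and proved that \eqref{subreg} amounts to \eqref{tang} with one constant $\tau$ at all solutions $x$ near $\bar x$. Discarding both the constant and the nearby solutions leaves the Abadie condition
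\begin{equation}\label{acq0}
T(S,\bar x)=DF^{-1}(\bar y,\bar x)(0)\cap T(A,\bar x)
\end{equation}
(see \cite{Li,WYZ}). For intersections of sets it is also called the conical hull intersection property. It is strictly weaker than metric subregularity, and does not even guarantee the existence of Lagrange multipliers \cite{BBT}.

A principal use of metric subregularity is to prove linear convergence. This was done by Bauschke and Borwein \cite{BB} for projection methods, by Leventhal \cite{Le} for the proximal point method, and by Drusvyatskiy and Lewis \cite{DL} for the proximal gradient method, among many others. Conversely, Luke, Teboulle and Thao \cite{LTT} proved that two convex sets are metrically subregular at $\bar x$ if alternating projections converge with a \emph{common} linear rate from all points near $\bar x$. Metric subregularity is therefore often described as necessary and sufficient for linear convergence in the convex case (cf.\ \cite{KLT}). In its absence, sublinear upper estimates are known for semialgebraic sets \cite{BLY}, and exact rates, which may depend on the starting point, have been computed for particular classes \cite{OSW}.

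These results do not say when each individual sequence converges linearly. We prove that this is governed by \eqref{acq0}. The main result is the following: \emph{a semialgebraic problem satisfies the Abadie condition at all its solutions if and only if the method converges linearly from every starting point in every Euclidean metric.} The equivalence also holds one solution at a time. It covers relaxed cyclic and simultaneous projections onto any number of convex sets, and the forward--backward method for monotone inclusions.

Sufficiency is short. It rests on an observation of Rockafellar \cite{Ro}, who showed that proximal point iterates approach their limit along normal directions and used this to relax metric subregularity in his rate estimates. Bauschke, Krishan Lal and Wang \cite{BKW} extended the observation to Fej\'er monotone sequences. The main work lies in necessity. Failure of the Abadie condition readily gives a slow first step, but later iterates may drift to another solution and converge to it linearly. One has to produce a single sequence that is slow at every scale and ends at the prescribed point. We obtain it from a higher order graphical derivative and Brouwer's theorem.

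Section 2 introduces the methods and their basic inequalities. Section 3 contains the characterization. Section 4 compares it with the strong BCQ and metric subregularity, in finite and infinite dimensions. Section 5 concludes.

\section{Preliminaries}

Unless stated otherwise, $X=\R^n$ with its standard inner product and norm. A \emph{metric} is a symmetric matrix $Q\succeq I$. Up to a positive factor, every inner product on $X$ has the form $\langle x,y\rangle_Q:=\langle Qx,y\rangle$ for some metric $Q$. The associated norm, distance and normal cone are written $\|\cdot\|_Q$, $d_Q$ and $N_Q$. The contingent cone $T(C,x)$ consists of all limits of $(x_k-x)/t_k$ with $x_k\in C$ and $t_k\downarrow0$. The graphical derivative $DF(x,y)$ is the mapping whose graph is $T(\gph F,(x,y))$. We put $s_+:=\max\{s,0\}$.

We consider two problems. In each case the solution set $S$ is closed and convex, and we assume it is nonempty. The first is the convex constraint system
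\begin{equation}\label{P1}
x\in C_i,\quad i=1,\dots,m,
\end{equation}
with closed convex sets $C_i$. It contains \eqref{sys}, by taking $C_1=\gph F$ and $C_2=A\times\{\bar y\}$ in $X\times Y$. Fix $\lambda\in(0,2)$. Let $P_i$ be the projection onto $C_i$ in the metric $Q$, and let $R_i:=I+\lambda(P_i-I)$. We fix one of the two iteration maps
$$
G_Q:=R_m\cdots R_1\quad\text{or}\quad G_Q:=\frac1m\sum_{i=1}^mR_i,
$$
and put
$$
\varphi_Q(x):=\max_i d_Q(x,C_i),\qquad \Gamma:=\{(x,y)\in X\times X^m: x+y_i\in C_i\ \forall i\}.
$$

The second problem is the monotone inclusion
\begin{equation}\label{P2}
0\in M(x):=M_1(x)+M_2(x),
\end{equation}
where $M_1$ is maximal monotone and $M_2:X\to X$ is cocoercive. After scaling $M$, we assume that $\langle M_2x-M_2u,x-u\rangle\ge\|M_2x-M_2u\|^2$. Here we put
$$
G_Q:=(Q+M_1)^{-1}(Q-M_2),\qquad \varphi_Q(x):=\|x-G_Qx\|_Q,\qquad \Gamma:=\gph M.
$$
This includes the proximal point, gradient and proximal gradient methods with preconditioner $Q$.

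A problem is \emph{semialgebraic} if the sets $C_i$, respectively the graphs of $M_1$ and $M_2$, are semialgebraic. For $\bar x\in S$ let
$$
L(\bar x):=\{h\in X:(h,0)\in T(\Gamma,(\bar x,0))\}.
$$
This closed cone contains $T(S,\bar x)$. It equals $\bigcap_iT(C_i,\bar x)$ for \eqref{P1} and $DM(\bar x,0)^{-1}(0)$ for \eqref{P2}. The \emph{Abadie condition} at $\bar x$ is
\begin{equation}\label{acq}
T(S,\bar x)=L(\bar x).
\end{equation}
It does not involve the metric, and for \eqref{sys} it is \eqref{acq0}.

\begin{lem}\label{basic}
The map $G_Q$ is nonexpansive in $\|\cdot\|_Q$, and $\varphi_Q$ is Lipschitz with zero set $S$. There are $a,b,c>0$, independent of $Q$, with the following properties.
\begin{itemize}
\item[\rm(i)] For all $x\in X$ and $s\in S$,
\begin{equation}\label{fejer}
\|G_Qx-s\|_Q^2\le\|x-s\|_Q^2-a\varphi_Q(x)^2,\qquad \|G_Qx-x\|_Q\le b\varphi_Q(x).
\end{equation}
\item[\rm(ii)] For \eqref{P1}, $\|G_Qx-u\|_Q\le\|x-u\|_Q$ whenever $\varphi_Q(u)\le c\varphi_Q(x)$.
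\item[\rm(iii)] For \eqref{P2}, $\|G_Qx-u\|_Q\le\|x-u\|_Q$ whenever $\langle v,G_Qx-u\rangle\ge0$ for some $v\in M(u)$.
\item[\rm(iv)] $h\in L(\bar x)$ if and only if $\liminf_{t\downarrow0}\varphi_Q(\bar x+th)/t=0$. For \eqref{P1}, and for semialgebraic \eqref{P2}, this lower limit is a limit.
\end{itemize}
\end{lem}

\pf Consider \eqref{P1}. Each $R_i$ is nonexpansive. With $d=d_Q(z,C_i)$, the projection inequality gives $\langle z-P_iz,z-u\rangle_Q\ge d^2-d\varphi_Q(u)$, so
$$
\|R_iz-u\|_Q^2\le\|z-u\|_Q^2-\lambda(2-\lambda)d^2+2\lambda d\varphi_Q(u).
$$
When $G_Qx$ is evaluated, let $d_i$ be the distance to $C_i$ of the point to which $R_i$ is applied, and let $\sigma=\sum_id_i$. Since $|d_i-d_Q(x,C_i)|\le2\sum_{j<i}d_j$, we have $\varphi_Q(x)\le2\sigma\le3^m\varphi_Q(x)$. Also $\|G_Qx-x\|_Q\le2\sigma$. Adding or averaging the inequalities above gives
$$
\|G_Qx-u\|_Q^2\le\|x-u\|_Q^2-\nu\lambda\sigma\Big(\frac{2-\lambda}{m}\sigma-2\varphi_Q(u)\Big),
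$$
where $\nu=1$ or $\nu=1/m$. This proves (i) and (ii) with $a=\lambda(2-\lambda)/(4m^2)$, $b=3^m$ and $c=(2-\lambda)/(4m)$. Assertion (iv) holds because $\varphi_Q(x)=\min\{\max_i\|y_i\|_Q:(x,y)\in\Gamma\}$ is convex and Lipschitz.

Consider \eqref{P2}. As $Q\succeq I$, the map $Q^{-1}M_2$ is firmly nonexpansive in $\|\cdot\|_Q$. Hence $G_Q$ is nonexpansive. Let $x'=G_Qx$, $v\in M(u)$ and $p=M_2x-M_2u$. Monotonicity of $M_1$ and cocoercivity of $M_2$ give
$$
\langle Q(x-x')-v,x'-u\rangle\ge\langle p,x'-u\rangle\ge\|p\|^2-\|p\|\|x-x'\|\ge-\tfrac14\|x-x'\|_Q^2.
$$
Therefore
$$
\|x'-u\|_Q^2\le\|x-u\|_Q^2-\tfrac12\varphi_Q(x)^2-2\langle v,x'-u\rangle,
$$
which proves (i) and (iii). Taking $x=u$ gives $\varphi_Q(u)\le\frac43\|v\|$. On the other hand, $M(x')$ contains $Q(x-x')+M_2x'-M_2x$, whose norm is $O(\varphi_Q(x))$. These two estimates give the equivalence in (iv). The limit exists in the semialgebraic case because a semialgebraic function of $t$ is monotone for small $t>0$. \eop

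A \emph{$Q$-sequence} is a sequence with $x_{k+1}=G_Qx_k$. By \eqref{fejer}, its distance to each point of $S$ is nonincreasing and $\varphi_Q(x_k)\to0$. It thus converges to some $\bar x\in S$. Put $r_k=\|x_k-\bar x\|_Q$. The convergence is \emph{linear} if $r_{k+1}\le\rho r_k$ for some $\rho<1$ and all large $k$. It is \emph{sublinear} if all $r_k$ are positive and $r_{k+1}/r_k\to1$; this excludes every bound $r_k=O(\rho^k)$ with $\rho<1$.

We shall need the following uniformity result of Miller \cite{Mi}; see also \cite[Section 4]{DM}.

\begin{lem}\label{miller}
Let $\mu:\Omega\times(0,\infty)\to[0,\infty)$ be semialgebraic. There is a finite set of rational numbers such that, for every $\omega\in\Omega$, either $\mu(\omega,t)=0$ for all small $t>0$, or $\lim_{t\downarrow0}\mu(\omega,t)/t^q\in(0,\infty)$ for some $q$ in this set.
\end{lem}

We call $q$ the \emph{order} of $\mu(\omega,\cdot)$. In the first case the order is $+\infty$.

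\section{Main results}

We begin with sufficiency, which holds for arbitrary data.

\begin{them}\label{suff}
Let a $Q$-sequence for \eqref{P1} or \eqref{P2} converge to $\bar x$. If $L(\bar x)\cap N_Q(S,\bar x)=\{0\}$, the convergence is linear. In particular, this is so if the Abadie condition holds at $\bar x$.
\end{them}

\pf Let $\bar x=0$ and suppose the convergence is not linear. By \eqref{fejer}, all $r_k$ are positive and $\varphi_Q(x_k)/r_k\to0$ along a subsequence. We may assume that $x_k/r_k\to h$ along it. Then $\|h\|_Q=1$, and $h\in L(0)$ by Lemma \ref{basic}(iv). For $s\in S$ the numbers $\|x_k-s\|_Q$ decrease to $\|s\|_Q$, so $\langle x_k/r_k,s\rangle_Q\le r_k/2$. Thus $h\in N_Q(S,0)$, as in \cite{BKW,Ro}. This is a contradiction. \eop

The next theorem is the main result of the paper.

\begin{them}\label{main}
Let \eqref{P1} or \eqref{P2} be semialgebraic and let $\bar x\in S$. The following are equivalent.
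\begin{itemize}
\item[\rm(i)] The Abadie condition holds at $\bar x$.
\item[\rm(ii)] For every metric $Q$, every $Q$-sequence with limit $\bar x$ converges linearly.
\item[\rm(iii)] For a dense set of metrics $Q$, every $Q$-sequence with limit $\bar x$ converges linearly.
\end{itemize}
If {\rm(i)} fails, there is a nonempty open set of metrics $Q$ for each of which some $Q$-sequence converges to $\bar x$ sublinearly.
\end{them}

\begin{cor}
A semialgebraic problem satisfies the Abadie condition at every solution if and only if the method converges linearly from every starting point in every metric.
\end{cor}

The proof uses three lemmas. In the rest of this section we take $\bar x=0$, and write $L=L(0)$ and $r_k=\|x_k\|_Q$, whether or not $x_k\to0$. The first lemma shows that a sequence which starts in a direction close to $L$ stays close to $L$.

\begin{lem}\label{trap}
Consider \eqref{P1}, or semialgebraic \eqref{P2}. For every metric $Q$ and $\ve\in(0,\frac1{16}]$ there is $\delta>0$ such that each $Q$-sequence with $0<r_0\le\delta$ and $d_Q(x_0,L)\le\ve r_0$ satisfies
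\begin{equation}\label{trapeq}
r_k>0,\qquad d_Q(x_k,L)\le4\ve r_k,\qquad \|x_{k+1}-x_k\|_Q\le8\ve r_k\qquad\forall k.
\end{equation}
If such a sequence converges to $0$, it converges sublinearly.
\end{lem}

\pf We omit the subscript $Q$. There are $\eta,\delta>0$ such that
\begin{equation}\label{close}
0<r\le\delta,\quad\|y\|\le r,\quad\varphi(y)\le\eta r\quad\Longrightarrow\quad d(y,L)\le\ve r/2.
\end{equation}
Otherwise a cluster point of the quotients $y/r$ would contradict Lemma \ref{basic}(iv). Fix an integer $N\ge1/(a\eta^2)$. The functions $\varphi(t\,\cdot)/t$ have a common Lipschitz constant and tend to zero pointwise on $L$. Hence $\varphi(u)=o(\|u\|)$ as $u\to0$ in $L$. Decrease $\delta$ so that $Nb\varphi(u)\le\ve\|u\|$ for all $u\in L$ with $\|u\|\le\delta$.

By nonexpansiveness and \eqref{fejer},
\begin{equation}\label{drift}
\|x_{k+j}-u\|\le\|x_k-u\|+jb\varphi(u)\quad\forall u\in X.
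\end{equation}
Let $u$ be a point of $L$ nearest to $x_0$. Since $L$ is a cone, $(1-\ve)r_0\le\|u\|\le r_0$. For $0\le j\le N$ we obtain $\|x_j-u\|\le2\ve r_0$, and hence $r_0/2\le r_j\le r_0$. This proves \eqref{trapeq} for $k<N$. By \eqref{fejer}, $a\sum_{j=1}^N\varphi(x_j)^2\le r_0^2$. So $\varphi(x_l)\le\eta r_0$ for some $l\in\{1,\dots,N\}$, and \eqref{close} gives $d(x_l,L)\le\ve r_0/2\le\ve r_l$. We can restart the argument at $x_l$, and \eqref{trapeq} follows by induction.

Suppose that $x_k\to0$. Apply \eqref{drift} with a point $u\in L$ nearest to $x_k$. For each fixed $j$ this gives $\|x_{k+j}-x_k\|\le(8\ve+o(1))r_k$, so $\liminf_kr_{k+j}/r_k\ge\frac12$. The convergence is therefore not linear. As in the proof of Theorem \ref{suff}, it follows that $\liminf_kd(x_k,L)/r_k=0$. Thus \eqref{trapeq} holds on a tail of the sequence with $\ve$ as small as we please, and $r_{k+1}/r_k\to1$. \eop

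If the Abadie condition fails, the graphical derivative does not distinguish $L$ from $T(S,0)$. The second lemma finds the first order at which some direction of $L$ is seen to be infeasible. The resulting limit is a H\"older graphical derivative (cf.\ \cite{KLYZ}).

\begin{lem}\label{blow}
Let the problem be semialgebraic and $L\ne T(S,0)$. There is a rational $\alpha>1$ such that the sets
$$
\Gamma_t:=\{(x/t,\,y/t^\alpha):(x,y)\in\Gamma\}
$$
converge as $t\downarrow0$, in the sense of Painlev\'e--Kuratowski, to a closed set $\Gamma_0$ with these properties:
\begin{itemize}
\item[\rm(i)] if $(h,v)\in\Gamma_0$ and $s>0$, then $(sh,s^\alpha v)\in\Gamma_0$;
\item[\rm(ii)] the projection of $\Gamma_0$ on $X$ is a dense subset of $L$;
\item[\rm(iii)] the closed cone $Z:=\{h:(h,0)\in\Gamma_0\}$ satisfies $T(S,0)\subset Z\subsetneq L$.
\end{itemize}
\end{lem}

\pf For $h\in L$ and $\rho,t>0$ define the semialgebraic function
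$$
\mu(h,\rho,t):=\min\big\{1,\ \inf\{\|y\|:(x,y)\in\Gamma,\ \|x-th\|\le\rho t\}\big\}.
$$
By the definition of $L$, the order of $\mu(h,\rho,\cdot)$ exceeds $1$. Let $h\in L\setminus T(S,0)$ and $\rho<d(h,T(S,0))$. The ball $\|x-th\|\le\rho t$ then misses $S$, because $S\subset T(S,0)$. As $\Gamma$ is closed, $\mu(h,\rho,t)>0$, so the order is finite. By Lemma \ref{miller}, there is a least order $\alpha\in(1,\infty)$ over all $(h,\rho)$. It is rational and is attained at some $(h_*,\rho_*)$.

For each $z$, the function $t\mapsto d(z,\Gamma_t)$ is semialgebraic and at most $\|z\|$, so it has a limit as $t\downarrow0$. Hence $\Gamma_t$ converges to a closed set $\Gamma_0$. Replacing $t$ by $t/s$ gives (i). Since $\alpha>1$, the projection of $\Gamma_0$ lies in $L$. For $h\in L$ and $\rho>0$ we have $\mu(h,\rho,t)=O(t^\alpha)$. By compactness there is $(h',v)\in\Gamma_0$ with $\|h'-h\|\le\rho$, which proves (ii). The inclusion $T(S,0)\subset Z$ is immediate. Finally, $h_*\in Z$ would imply $\mu(h_*,\rho_*,t)=o(t^\alpha)$, contrary to the choice of $(h_*,\rho_*)$. \eop

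Let $E:=\operatorname{span}L$. The third lemma provides, at every small scale, finitely many points from which the iterates cannot move away. It is essential that their limiting positions do not depend on the metric.

\begin{lem}\label{anchor}
Under the assumptions of Lemma \ref{blow}, $L$ is convex, and there are a unit vector $h\in\ri L$ and numbers $\theta\in(0,\frac12]$, $\kappa\in(0,1)$, $\beta>0$ with the following properties. Let $e_1,\dots,e_d$ be a fixed orthonormal basis of $W:=E\cap h^\perp$, and put
$$
K:=\{\sigma y:\tfrac14\le\sigma\le1,\ \|y-h\|\le\theta\},\qquad U:=\{\kappa h\pm\beta e_i:1\le i\le d\}.
$$
Then $K\cap T(S,0)=\emptyset$. Moreover, let $Q$ be any metric with $\|\cdot\|_Q\le2\|\cdot\|$ on $E^\perp$. For each $u\in U$ there are points $u(t)$ with $u(t)/t\to u$ as $t\downarrow0$ such that, for all small $t>0$,
\begin{equation}\label{anch}
x\in tK,\quad G_Qx\in tK\quad\Longrightarrow\quad\|G_Qx-u(t)\|_Q\le\|x-u(t)\|_Q.
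\end{equation}
\end{lem}

\pf We first treat \eqref{P1}. Here $\Gamma_0$ is convex, so its projection on $X$ contains $\ri L$. Choose a unit vector $h\in\ri L\setminus Z$, and then $\theta$ so small that $K\cap Z=\emptyset$. The function
$$
g(x):=\inf\{\max_i\|v_i\|:(x,v)\in\Gamma_0\}
$$
is lower semicontinuous, positively homogeneous of degree $\alpha$, and finite on $\ri L$. The infimum is attained when finite, and the zero set of $g$ is $Z$. Thus $\gamma:=\min_Kg\in(0,\infty)$. Since $\varphi_Q\ge\varphi_I$, compactness of $K$ gives
\begin{equation}\label{lower}
\liminf_{t\downarrow0}\ t^{-\alpha}\min_{x\in tK}\varphi_Q(x)\ge\gamma .
\end{equation}

We claim that
\begin{equation}\label{inv}
(u,v)\in\Gamma_0\quad\Longrightarrow\quad\big(u,(P_{E^\perp}v_i)_i\big)\in\Gamma_0,
\end{equation}
where $P_{E^\perp}$ is the standard orthogonal projection. Take $(x_t,y_t)\in\Gamma$ with $(x_t/t,y_t/t^\alpha)\to(u,v)$. For $(x,y)\in\Gamma$ and $s>0$, the point $(1-st^\alpha)(x_t,y_t)+st^\alpha(x,y)$ lies in $\Gamma$ for small $t$. Since $\alpha>1$, it follows that $(u,v+sy)\in\Gamma_0$. Here $sy$ is an arbitrary vector $(l_i-z)_i$ with $l_i\in sC_i$ and $z\in X$. Letting $s\to\infty$ and using the closedness of $\Gamma_0$, we may take any $l_i\in T(C_i,0)$. Now choose $z=s'h$ and $l_i=s'h-P_Ev_i$. These $l_i$ belong to $L$ for large $s'$, because $h\in\ri L$. This proves \eqref{inv}.

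Choose $\beta_0>0$ with $h\pm\beta_0e_i\in\ri L$ for all $i$. By homogeneity, we can choose $\kappa\in(0,1)$ so small that, with $\beta=\kappa\beta_0$, we have $2g(u)<c\gamma$ for all $u\in U$. By \eqref{inv}, the infimum defining $g(u)$ is attained at some $v\in(E^\perp)^m$. Take $(u(t),y(t))\in\Gamma$ with $(u(t)/t,y(t)/t^\alpha)\to(u,v)$. Then
$$
\limsup_{t\downarrow0}t^{-\alpha}\varphi_Q(u(t))\le\max_i\|v_i\|_Q\le2g(u)<c\gamma.
$$
Together with \eqref{lower} and Lemma \ref{basic}(ii), this gives \eqref{anch}.

We next treat \eqref{P2}. Each $\Gamma_t$ is a maximal monotone graph containing $(0,0)$, so $\Gamma_0$ is the graph of a monotone mapping $M_0$. By Minty's theorem, every $z\in X$ equals $x_t+v_t$ for some $(x_t,v_t)\in\Gamma_t$ with $\|x_t\|,\|v_t\|\le\|z\|$. Passing to a cluster point shows that $I+M_0$ is onto, so $M_0$ is maximal. By Lemma \ref{blow}(ii) and \cite[Theorem 12.41]{RW}, $L$ is convex and the domain of $M_0$ contains $\ri L$. Maximality also gives $M_0(x)+E^\perp=M_0(x)$. Hence $M_E(x):=M_0(x)\cap E$ is nonempty on $\ri L$. As a monotone mapping on $E$, it is locally bounded on the relatively open set $\ri L$.

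Choose a unit vector $h\in\ri L\setminus Z$ and put $\kappa=\frac18$. Let $v\in M_E(\kappa h)$, so that $v\ne0$. Take $\eta>0$ with $z:=\kappa h+\eta v\in\ri L$, and take $v'\in M_E(z)$. By Lemma \ref{blow}(i) and monotonicity,
$$
0\le\langle v-s^\alpha v',\kappa h-sz\rangle=(1-s)\kappa\langle v,h\rangle-s\eta\|v\|^2+O(s^\alpha)\quad\text{as }s\downarrow0.
$$
Since $\alpha>1$, this forces $\langle v,h\rangle>0$. The mapping $M_E$ is locally bounded at $\kappa h$ and has closed graph. So there are $\gamma,C>0$ such that $\langle v,h\rangle\ge\gamma$ and $\|v\|\le C$ whenever $v\in M_E(u)$ and $u\in E$ is near $\kappa h$.

Take $\theta$ and $\beta$ so small that these bounds apply on $U$, that $U\subset\ri L$ and $K\cap Z=\emptyset$, and that $C(\theta+\beta)\le\gamma/16$. For $u\in U$, $v\in M_E(u)$ and $x=\sigma y\in K$ we then have
$$
\langle v,x-u\rangle\ge(\sigma-\kappa)\gamma-C(\theta+\beta)\ge\gamma/16.
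$$
Take $v(t)\in M(u(t))$ with $(u(t)/t,v(t)/t^\alpha)\to(u,v)$. For small $t$ we get $\langle v(t),x'-u(t)\rangle>0$ for all $x'\in tK$. Now \eqref{anch} follows from Lemma \ref{basic}(iii). \eop

\noindent{\it Proof of Theorem \ref{main}}\ \ Theorem \ref{suff} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is trivial. It remains to prove the last assertion. The idea is to stretch $W$ until the $W$-component of the iterates is almost frozen, and then to select its initial value by a fixed point argument.

{\it Step 1: the metrics.} With the notation of Lemma \ref{anchor}, put
$$
\ve:=\theta/27,\qquad\Lambda:=20\sqrt n/(\beta\ve),\qquad Q_*:=I+4\Lambda^2P_W .
$$
For a metric $Q$, let $\Pi$ be the $Q$-orthogonal projection onto $W$, and let $h_Q:=(h-\Pi h)/\|h-\Pi h\|_Q$. The vector $h_Q$ lies in $E$, depends continuously on $Q$, and equals $h$ for $Q=Q_*$. Thus all metrics near $Q_*$ satisfy
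\begin{equation}\label{metrics}
\|\cdot\|_Q\le2\|\cdot\|\ \text{on }W^\perp,\qquad\|\cdot\|_Q\ge\Lambda\|\cdot\|\ \text{on }W,\qquad h_Q\in L,\qquad\|h_Q-h\|\le\ve.
\end{equation}
These metrics contain a nonempty open set. Fix one of them. For $w=\Pi x$ we have $\|w\|_Q^2=\langle x,w\rangle_Q\le\sqrt n\,\|w\|\max_i|\langle x,e_i\rangle_Q|$, where an empty maximum is zero. Hence
\begin{equation}\label{proj}
\|\Pi x\|_Q\le\frac{\sqrt n}{\Lambda}\max_i|\langle x,e_i\rangle_Q|.
\end{equation}

Choose $t_0>0$ so small that $2t_0\le\delta$, with $\delta$ from Lemma \ref{trap}, and that \eqref{anch} and $\|u(t)/t-u\|_Q\le\frac14$ hold for all $u\in U$ and $t\le2t_0$. Let $D:=\{y\in W:\|y\|_Q\le\ve\}$. For $y\in D$ consider the $Q$-sequence with
$$
x_0=t_0(h_Q+y),\qquad\text{and put }w_k:=\Pi x_k.
$$
Then $t_0\le r_0\le2t_0$ and $d_Q(x_0,L)\le\ve r_0$, so \eqref{trapeq} holds. Call an index $k$ \emph{good} if $\|w_j\|_Q\le2\ve r_j$ for all $j\le k$.

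{\it Step 2: if $k$ is good, then}
\begin{equation}\label{cone}
\|x_j/r_j-h\|\le\theta\quad\text{for all }j\le k+1.
\end{equation}
Let $j\le k$. Since $d_Q(x_j,E)\le4\ve r_j$, the part of the $Q$-unit vector $x_j/r_j$ that is $Q$-orthogonal to $h_Q$ has $Q$-norm at most $5\ve$. So $x_j/r_j$ is within $Q$-distance $10\ve$ of $h_Q$ or of $-h_Q$. By \eqref{trapeq}, consecutive vectors $x_j/r_j$ are at $Q$-distance at most $16\ve$. The first alternative holds for $j=0$, and hence for all $j\le k$. Thus $\|x_j/r_j-h_Q\|_Q\le26\ve$ for $j\le k+1$. Now \eqref{cone} follows from $Q\succeq I$ and \eqref{metrics}.

{\it Step 3: if $k$ is good, then}
\begin{equation}\label{frozen}
\|w_l-w_j\|_Q\le\ve r_j/2\quad\text{for all }j\le l\le k+1.
\end{equation}
Let $j<l$ and $t=r_j$. Let $j'$ be the first index in $(j,l]$ with $r_{j'}\le t/2$, or $j'=l$ if there is none. By \eqref{trapeq}, the numbers $r_j,\dots,r_{j'}$ lie in $[t/4,t]$. By \eqref{cone}, the points $x_j,\dots,x_{j'}$ therefore lie in $tK$. For $u\in U$, \eqref{anch} gives $\|x_{j'}-u(t)\|_Q\le\|x_j-u(t)\|_Q$, that is,
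$$
2\langle x_j-x_{j'},u(t)\rangle_Q\le r_j^2-r_{j'}^2\le t^2.
$$
As $\|x_j-x_{j'}\|_Q\le2t$, we obtain $\langle x_j-x_{j'},u\rangle_Q\le t$. Taking $u=\kappa h\pm\beta e_i$ and using $\|h\|_Q\le2$ gives $\beta|\langle x_j-x_{j'},e_i\rangle_Q|\le5t$. By \eqref{proj}, $\|w_{j'}-w_j\|_Q\le\ve t/4$. If $j'<l$, repeat the argument from $j'$. The value of $t$ is at least halved each time, so summation gives \eqref{frozen}.

{\it Step 4: the starting point.} For $x\ne0$ let
$$
\chi(x):=\min\Big\{1,\Big(2-\frac{\|\Pi x\|_Q}{\ve\|x\|_Q}\Big)_+\Big\}.
$$
Fix $N\ge1$. Put $\pi_k:=\prod_{j<k}\chi(x_j)$, $p_k:=\pi_k-\pi_{k+1}$ for $k<N$, and $p_N:=\pi_N$. The weights $p_0,\dots,p_N$ are nonnegative, sum to $1$, and depend continuously on $y$. If $p_k>0$, then $k=0$ or $k-1$ is good. Define
$$
\Psi(y):=\sum_{k=0}^Np_kw_k\in W.
$$
Since $w_0=t_0y$, \eqref{frozen} gives $\|\Psi(y)-t_0y\|_Q\le\ve r_0/2\le\ve t_0$. So $y\mapsto y-\Psi(y)/t_0$ maps $D$ continuously into itself. By Brouwer's theorem, $\Psi(y)=0$ for some $y\in D$.

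For this $y$, suppose that $\chi(x_j)<1$ for some $j<N$, and take the least such $j$. Then $\|w_j\|_Q>\ve r_j$ and $p_k=0$ for $k<j$. By \eqref{frozen}, $\|\Psi(y)-w_j\|_Q\le\ve r_j/2$, which contradicts $\Psi(y)=0$. Thus the compact set
$$
D_N:=\{y\in D:\|w_j\|_Q\le\ve r_j\ \text{for all }j<N\}
$$
is nonempty. These sets decrease with $N$, so they have a common point.

For that point every index is good, so $x_k/r_k\in K$ for all $k$ by \eqref{cone}. The sequence converges to some $s\in S\subset T(S,0)$. If $s\ne0$, then $s/\|s\|_Q\in K\cap T(S,0)$, which is impossible. Hence $x_k\to0$, and the convergence is sublinear by Lemma \ref{trap}. \eop

\noindent{\bf Remark 3.1.} Step 4 is a discrete argument in the spirit of Wa\.zewski's principle \cite{Wa}. For analytic variational problems, Adams and Simon \cite{AS} constructed slowly converging solutions along a critical ray of a leading homogeneous term (see also \cite{CH}). Here the data are nonsmooth, the solution need not be isolated, and the iteration need not have a potential.\medskip

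The following example shows that semialgebraicity cannot be omitted from Theorem \ref{main}.\medskip

\noindent{\bf Example 3.1.} Let $g(\xi,\eta):=\sup_{p\ge1}(\xi-\eta/p)_+^p$. This function is convex, lower semicontinuous, and Lipschitz near $0$. In $\R^3$ let $C_1=\epi g$ and $C_2=\R^2_+\times\{0\}$, so that $S=\R_+(0,1,0)$. We have $g(\xi,\eta)\ge(\xi-\eta)_+$, and $g(t\sigma,t)\le t^{1/\sigma}$ for $\sigma,t\in(0,1]$. Hence $L=\{(\xi,\eta,0):0\le\xi\le\eta\}$, and the Abadie condition fails at $0$. Nevertheless, statement (ii) of Theorem \ref{main} holds.

Indeed, suppose a $Q$-sequence $x_k=(\xi_k,\eta_k,\zeta_k)$ tends to $0$ but not linearly. By the proof of Theorem \ref{suff} and Lemma \ref{trap}, all cluster points of $x_k/r_k$ lie in $L\cap N_Q(S,0)$. They are therefore positive multiples of vectors $(\sigma,1,0)$, with $\sigma$ ranging over a compact subset of $(0,1]$. Let $\sigma_0$ be its least element. Choose $\sigma\in(0,\sigma_0)$ so close to $\sigma_0$ that $u_k:=\eta_k(\sigma,1,0)$ satisfies $\|x_k-u_k\|_Q\le r_k/4$ for infinitely many $k$. Fix $p\in(1/\sigma_0,1/\sigma)$.

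Near $0$ we have $g(\xi,\eta)=O(\varphi_Q(\xi,\eta,\zeta))$. So $\varphi_Q(x_j)\ge c'r_j^p$ for some $c'>0$ and all large $j$, whereas $\varphi_Q(u_k)=O(r_k^{1/\sigma})$. Take one of the above $k$ that is large enough. By Lemma \ref{basic}(ii), $\|x_{j+1}-u_k\|_Q\le\|x_j-u_k\|_Q$ whenever $j\ge k$ and $r_j\ge r_k/2$. By induction, $\|x_j-u_k\|_Q\le r_k/4$ and $r_j\ge r_k/2$ for all $j\ge k$. This contradicts $x_j\to0$.

\section{Comparison with strong BCQ and metric subregularity}

This section concerns \eqref{P1} with arbitrary closed convex sets. Metric subregularity at $\bar x$ now means that $d(x,S)\le\tau\varphi_I(x)$ near $\bar x$. We use the strong BCQ at $x\in S$ in its primal form (cf.\ \cite[Section 4]{HW}): for some $\tau>0$,
\begin{equation}\label{sbcq}
d(h,T(S,x))\le\tau\max_id(h,T(C_i,x))\quad\forall h\in X.
\end{equation}
For $C_1=\gph F$ and $C_2=A\times\{\bar y\}$, the triangle inequality shows that these two properties are \eqref{subreg} and \eqref{tang}, up to the constants. Metric subregularity implies the strong BCQ, which implies the Abadie condition.

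At a relative interior point of $S$ all these properties coincide, and one metric is enough.

\begin{pro}\label{rint}
Let $\bar x\in\ri S$ and let $Q$ be any metric. The following are equivalent: {\rm(i)} metric subregularity at $\bar x$; {\rm(ii)} the Abadie condition at $\bar x$; {\rm(iii)} every $Q$-sequence with limit $\bar x$ converges linearly.
\end{pro}

\pf Let $\bar x=0$ and $V:=\operatorname{span}S=T(S,0)$. We work in the metric $Q$ and omit the subscript. We already know that (i)$\Rightarrow$(ii)$\Rightarrow$(iii).

Assume (ii). The function $\max_id(\cdot,T(C_i,0))$ is a positively homogeneous minorant of $\varphi$. It is invariant under translation by $V$ and positive on $V^\perp\setminus\{0\}$. It thus dominates a positive multiple of $d(\cdot,V)$, which equals $d(\cdot,S)$ near $0$. This proves (i).

Assume that (ii) fails. The convex cone $L(0)$ then contains a unit vector $h\perp V$. Let $\Phi(x_0)\in S$ be the limit of the sequence starting at $x_0$; the map $\Phi$ is nonexpansive. Let $S$ contain the ball of radius $\rho>0$ about $0$ in $V$. For $x_0=t(h+y)$ with $y\in V$ and $\|y\|\le\frac1{16}$, \eqref{fejer} gives $2\langle x_0-\Phi(x_0),s\rangle\le\|x_0\|^2\le2t^2$ for all $s\in S$. Hence $\|ty-\Phi(x_0)\|\le t^2/\rho$. For small $t>0$, Brouwer's theorem applied to $y\mapsto y-\Phi(x_0)/t$ gives $y$ with $\Phi(x_0)=0$. By Lemma \ref{trap}, (iii) fails. \eop

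So linear convergence from all starting points forces metric subregularity on $\ri S$. On the relative boundary it forces no H\"older error bound. To show this we use the following construction, in the spirit of the examples in \cite{Hu,LP}.

Let $H$ be a Hilbert space with closed unit ball $B_H$. Let $J$ be a bounded, injective, self-adjoint operator on $H$, and put $S_0:=J(B_H)$. For a function $\omega$ from the unit sphere to $(0,1]$, define
$$
g_\omega(x):=\sup_{\|v\|=1}\omega(v)\big(\langle v,x\rangle-\|Jv\|\big)_+ .
$$
Its zero set is $S_0$. Let $g\ge g_\omega$ be a Lipschitz convex function vanishing on $S_0$, and consider
\begin{equation}\label{episys}
C_1=\epi g,\qquad C_2=H\times\{0\},\qquad S=S_0\times\{0\}.
\end{equation}
\emph{This system has the strong BCQ at every solution.} Indeed, since $J$ is injective, the normal cone to $S_0$ at $x$ is either $\{0\}$ or a ray $\R_+v$ with $\|v\|=1$. In the first case $T(S_0,x)=H$. In the second, $d(h,T(S_0,x))=\langle v,h\rangle_+\le g'(x;h)/\omega(v)$. So \eqref{tang} holds for $F(x)=[g(x),\infty)$, $\bar y=0$ and $A=H$.\medskip

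\noindent{\bf Example 4.1.} Let $H=\R^2$ and $J=I$. Let $\psi:(0,1]\to(0,1]$ be increasing with $\psi(0+)=0$. Put $\omega(v)=\psi(|v_1|)$ if $v_1\ne0$ and $\omega(v)=1$ otherwise, and take $g=g_\omega$. By Theorem \ref{suff}, every $Q$-sequence for \eqref{episys} converges linearly, in every metric.

Let $x_s=(s,1)$ with $0<s\le\frac12$. If $\|v\|=1$ and $\langle v,x_s\rangle>1$, then $sv_1>1-v_2\ge v_1^2/2$, so $0<v_1<2s$. Hence
$$
g(x_s)\le\psi(2s)\,d(x_s,S_0),\qquad d(x_s,S_0)\sim s^2/2\quad\text{as }s\downarrow0.
$$
For $\psi(s)=s$ the system is semialgebraic and is not metrically subregular at $(0,1,0)$. For $\psi(s)=e^{-1/s}$, no estimate $d(\cdot,S)\le\tau\varphi_I^q$ with $q>0$ holds near that point. In particular, the common rate cannot be dropped from the necessity theorem of \cite{LTT}.\medskip

\noindent{\bf Remark 4.1.} A single metric is not enough in Theorem \ref{main}. In Example 4.1 take $\psi(s)=s$, redefine $\omega(0,1):=0$, and replace $C_2$ by $\{(\xi,\eta,0):\xi+\eta\le1\}$. The Abadie condition still holds at all solutions other than $\bar x=(0,1,0)$. At $\bar x$ the derivative of $g$ vanishes, so
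$$
L(\bar x)=\{(h_1,h_2,0):h_1+h_2\le0\},\qquad N_I(S,\bar x)=\big(\R_+(0,1)+\R_+(1,1)\big)\times\R.
$$
These cones meet only at $0$, although $L(\bar x)\ne T(S,\bar x)$. Thus all sequences converge linearly in the standard metric, while in another metric some sequence converges sublinearly.\medskip

We turn to Hilbert spaces, with $Q=I$. The proof of \eqref{fejer} for \eqref{P1} is unchanged. Since $\varphi_I$ is weakly lower semicontinuous, every sequence of the method converges weakly to a point of $S$ (cf.\ \cite{BB}).

\begin{them}\label{hilb}
Let $X$ be a Hilbert space, and let $S$ have an interior point relative to its closed affine hull. Let $x_{k+1}=G_Ix_k$ have weak limit $\bar x$. If \eqref{sbcq} holds at $x=\bar x$, then $x_k$ converges to $\bar x$ in norm, and the convergence is linear.
\end{them}

\pf Let $\bar x=0$, $r_k=\|x_k\|$ and $r=\lim_kr_k$. If the assertion fails, \eqref{fejer} shows that all $r_k$ are positive and that $\varphi_I(x_k)/r_k\to0$ along a subsequence. We restrict $k$ to this subsequence and put $h_k=x_k/r_k$. Since $C_i\subset T(C_i,0)$, \eqref{sbcq} gives $d(h_k,T(S,0))\to0$.

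For $s\in S$, weak convergence gives $\|x_k-s\|^2\ge\lim_j\|x_j-s\|^2=r^2+\|s\|^2$. Hence
\begin{equation}\label{epsn}
\sup_{s\in S}\langle h_k,s\rangle\le\frac{r_k^2-r^2}{2r_k}\le r_k-r\to0.
\end{equation}
Every weak cluster point of $(h_k)$ thus lies in $T(S,0)\cap N_I(S,0)=\{0\}$, so $h_k\to0$ weakly. Let $V$ be the closed span of $S$, and let $s_0+\rho B_V\subset S$ with $\rho>0$. By \eqref{epsn}, $\langle h_k,s_0\rangle+\rho\|P_Vh_k\|\le r_k-r$, so $P_Vh_k\to0$. Also $d(h_k,V)\le d(h_k,T(S,0))\to0$. This contradicts $\|h_k\|=1$. \eop

The relative interior point cannot be omitted, even if the strong BCQ holds everywhere.

\begin{pro}
For $H=\ell_2$ there is a system \eqref{episys} which has the strong BCQ at every solution, is metrically subregular at no solution, and has a sublinearly convergent sequence of alternating projections.
\end{pro}

\pf Let $R=\operatorname{diag}(3^{-i})_{i\ge1}$ and $q(x)=\langle Rx,x\rangle$. Take $x_0\in B_H$ with positive coordinates, and let $x_{k+1}$ minimize $\|x-x_k\|^2+q(x)^2$. Then
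\begin{equation}\label{rec}
x_k=(I+\gamma_kR)x_{k+1},\qquad\gamma_k:=2q(x_{k+1})\in(0,1).
\end{equation}
The coordinates $x_{k,i}$ are positive and decrease in $k$, so $x_k$ converges in norm. By \eqref{rec}, the limit is $0$ and $\|x_{k+1}\|/\|x_k\|\to1$. Since $(1+\gamma_k3^{-i-1})^2\le1+\gamma_k3^{-i}$, we have
$$
x_{k,i}/x_{0,i}\le(x_{k,i+1}/x_{0,i+1})^2.
$$
So there are constants $c_i>0$ with $x_{k,i}\le c_iq(x_k)$ for all $k$.

Choose $d_i\in(0,2^{-i}]$ with $2\sum_ic_id_i\le1$, and let $J=\operatorname{diag}(d_i)$. Then $2\|JRx_k\|\le q(x_k)$. Hence the affine functions
$$
l_k(x):=2\langle Rx_k,x\rangle-q(x_k)
$$
are nonpositive on $S_0$. They also satisfy $l_k\le q$ and $l_k(x_k)=q(x_k)$. For a unit vector $v$, only finitely many $k$ satisfy $\langle v,x_k\rangle>\|Jv\|$. Let $\omega(v)>0$ be the minimum of $\|Jv\|$ and the corresponding numbers $q(x_k)$. Then $g_\omega(x_k)\le q(x_k)$ for all $k$.

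Put $g:=\max\{g_\omega,\sup_kl_k\}$. As shown above, \eqref{episys} has the strong BCQ at every solution. Moreover, $g(x_k)=q(x_k)$ and $2Rx_k\in\partial g(x_k)$. By \eqref{rec}, $x_{k+1}$ minimizes $\|x-x_k\|^2+g(x)^2$. This means that $(x_{k+1},0)=P_2P_1(x_k,0)$, which gives the sublinear sequence.

Finally, let $\ve\in(0,1)$, $s\in(1-\ve)S_0$ and $t>0$, and let $e_i$ be the $i$th unit vector. Then $l_k(s+te_i)\le2t3^{-i}$ for all $k$, and
$$
g_\omega(s+te_i)\le\sup_{\|v\|=1}\|Jv\|\big(t-\ve\|Jv\|\big)_+\le\frac{t^2}{4\ve},\qquad d(s+te_i,S_0)\ge t-2d_i.
$$
Letting $i\to\infty$ and then $t\downarrow0$ shows that metric subregularity fails at $(s,0)$. Such points are dense in $S$, and the set of points of metric subregularity is open in $S$. That set is therefore empty. \eop

\section{Conclusions}

For semialgebraic convex constraint systems and monotone inclusions, the Abadie condition at a solution is equivalent to linear convergence, in every Euclidean metric, of all projection or forward--backward sequences with that limit. Metric subregularity provides a locally uniform rate, but for convex constraint systems the linear convergence of individual sequences forces it only on the relative interior of the solution set. The examples show that the converse needs both the change of metric and some tameness of the data, and that the Hilbert space theorem fails without a relative interior point. We have not characterized linear convergence at a relative boundary point in one prescribed metric; there Theorem \ref{suff} gives only a sufficient condition.

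\end{document}
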